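# Split Conformal Interval Length under Huber Contamination: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and He (2026) bound the deviation of split conformal interval length from the clean oracle when both the training and calibration samples are contaminated. Their proof splits the error into four terms and uses six auxiliary results and the sharp Dvoretzky–Kiefer–Wolfowitz inequality. We prove their theorem, with the same hypotheses and no loss in any constant, by counting the uncontaminated calibration points on one side of each of two fixed thresholds. The only external tool is Hoeffding's inequality for a binomial variable. The same counting rule also reduces their five-step proof of the minimax lower bound to two steps, and gives one experiment in which all four terms of the rate occur together.

## 1 Introduction

Split conformal prediction turns a fitted regression function into a prediction interval by calibrating its residuals on held-out data (Papadopoulos et al., 2002; Vovk et al., 2005). If the calibration and test points are exchangeable, the interval covers a new response with probability at least $1-\alpha$. Its usefulness then depends on its length, which outliers in either sample can distort.

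Zhang, Zhang and He (2026), abbreviated ZZH below, quantify this distortion under Huber contamination. For sample sizes $n_1,n_2$ and contamination levels $\delta_1,\delta_2$, their main theorem bounds the deviation from the clean oracle length at the rate

$$
\eta_{n_1}+L\bigl(\delta_1+n_1^{-1/2}\bigr)+\frac{n_2^{-1/2}+\delta_2}{(1-\delta_2)r_0},
$$

up to logarithmic factors that depend on the confidence level. Here $\eta_{n_1}$ is the learner's error on clean data, $L$ is its stability constant, and $r_0$ is a lower bound on the score density.

Their argument passes through three intermediate quantiles. One belongs to the contaminated distribution, which may have atoms, so the generalized inverse of its CDF must be localized and shown to be Lipschitz. We show that all three can be avoided. Our contributions are the following.

- **A direct proof of the upper bound.** The uncontaminated calibration points alone are numerous enough to trap the conformal quantile, whatever the other points are. The main theorem of ZZH then follows from three binomial tail bounds (Theorem 4.1). The proof needs no uniform convergence of empirical CDFs and never examines the contaminated score distribution.

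- **A two-step proof of the lower bound.** We place the calibration outliers so that they push the quantile in the direction in which training already errs. The errors then add, and no comparison of their sizes is needed (Theorem 4.2).

## 2 Related Work

**Conformal interval length.** Lei et al. (2018) compare split conformal intervals with an oracle on clean data under sampling stability. Both theorems proved here are due to ZZH, and we know of no earlier proofs other than theirs. They derive the upper bound from their Lemmas 4.1–4.4, Lemma B.1 and Proposition B.1, using the DKW inequality with the constant of Massart (1990). We keep their bound on the fitted predictor, which takes one line, and replace the quantile analysis.

**Quantiles through binomial counts.** Bounding a sample quantile by two binomial tails is classical (Serfling, 1980, Section 2.3.2). The closest precedent for our upper-bound proof is Lemma 6 of Altschuler, Brunel and Malek (2019). It treats the median of a contaminated sample by applying Hoeffding's inequality to indicators that count every outlier as unfavorable. We adapt that idea to the conformal rank and to fitted scores, without invoking their lemma. Zhai, Cheng and Wu (2026) use two thresholds to bound conformal length for uncontaminated time series. Appendix E of ZZH also mentions Hoeffding's inequality at two thresholds, for fixed-fraction replacement, but uses it for one term of the four-term decomposition.

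**Lower bounds under contamination.** We use the two-point method of Le Cam (1973) and the overlap of Huber neighborhoods from Chen, Gao and Ren (2018, Theorem 5.1), as ZZH do. Combining this overlap with a KL comparison between the clean components appears, for Gaussian families, in Diakonikolas et al. (2026). The two calibration point masses come from ZZH. They bound the four terms separately, using Beta anti-concentration, a quantile coupling and a case analysis. Our choice of sign replaces these with one binomial estimate.

## 3 Preliminaries and Setups

### 3.1 Split Conformal Prediction

Let $P_0$ be the clean distribution on $\mathcal X\times\mathbb R$ and let $\alpha\in(0,1)$. A learner maps a sample $\mathcal D$ to a predictor $\mu(\cdot;\mathcal D)$ and has clean population target $\mu_0:=\mu(\cdot;P_0)$. Let $F$ be the CDF of the oracle score $|Y-\mu_0(X)|$ under $P_0$, and write

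$$
F^{-1}(u):=\inf\{t:F(t)\ge u\},\qquad q:=F^{-1}(1-\alpha).
$$

The oracle interval $[\mu_0(x)-q,\ \mu_0(x)+q]$ has length $2q$.

Given a training sample $\mathcal D_1$ of size $n_1$ and a calibration sample $\mathcal D_2=\{(X_i,Y_i)\}_{i=1}^{n_2}$, put

$$
\widehat\mu:=\mu(\cdot;\mathcal D_1),\qquad \widehat R_i:=|Y_i-\widehat\mu(X_i)|,\qquad k:=\lceil (n_2+1)(1-\alpha)\rceil .
$$

Let $\widehat q$ be the $k$-th smallest of the fitted scores $\widehat R_i$, with $\widehat q=+\infty$ if $k=n_2+1$. The conformal interval $[\widehat\mu(x)-\widehat q,\ \widehat\mu(x)+\widehat q]$ has length $2\widehat q$. In the notation of ZZH, $\widehat q=\widehat q(\mathcal D_1;\mathcal D_2)$ and $q=q(P_0;P_0)$.

**Assumption 3.1 (Sampling stability).** There are sequences $\eta_n,\rho_n\to0$ such that, for all large $n$, a sample $\mathcal D\sim P_0^n$ satisfies

$$
\mathbb P\{\|\mu(\cdot;\mathcal D)-\mu_0\|_\infty\ge\eta_n\}\le\rho_n .
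$$

### 3.2 Training and Calibration Contamination

The two samples are independent and follow the model of Huber (1964):

$$
\mathcal D_j\sim\bigl((1-\delta_j)P_0+\delta_jQ_j\bigr)^{n_j},\qquad j=1,2,
$$

where $Q_1,Q_2$ are arbitrary. We generate $\mathcal D_j$ from $n_j$ independent draws from $P_0$, replacing each one independently, with probability $\delta_j$, by a draw from $Q_j$. A point that is not replaced is *retained*. We write $\mathcal D_0$ for the training sample before replacement.

For the upper bound, let $0\le\delta_2<\alpha<1/2$ and define

$$
q_-:=F^{-1}\Bigl(\frac{1-\alpha-\delta_2}{1-\delta_2}\Bigr),\qquad q_+:=F^{-1}\Bigl(\frac{1-\alpha}{1-\delta_2}\Bigr),
$$

so that $q_-\le q\le q_+$.

**Assumption 3.2 (Local score density).** On an open interval $\mathcal I\supset[q_-,q_+]$, the CDF $F$ is absolutely continuous with density at least $r_0>0$.

## 4 Robustness Analysis under Contamination

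Both proofs rest on the following restatement of the definition of $\widehat q$.

**Lemma 4.1 (Counting rule).** For every real $t$,

$$
\begin{aligned}
\#\{i:\widehat R_i\le t\}\ge(n_2+1)(1-\alpha)&\implies\widehat q\le t,\\
\#\{i:\widehat R_i\ge t\}\ge(n_2+1)\alpha&\implies\widehat q\ge t.
\end{aligned}
$$

### 4.1 Finite-Sample Bound under Joint Contamination

**Definition 4.1 (Uniform replacement stability).** The learner is $L$-uniformly replacement stable if $\|\mu(\cdot;\mathcal D)-\mu(\cdot;\mathcal D')\|_\infty\le Lm/n$ whenever $\mathcal D,\mathcal D'$ have size $n$ and differ in at most $m$ points.

**Theorem 4.1 (Interval-length deviation).** Fix $\delta_1\in[0,1)$, $0\le\delta_2<\alpha<1/2$ and $\gamma\in(0,1)$. Suppose that Assumptions 3.1 and 3.2 hold and that the learner is $L$-uniformly replacement stable. Then, for all sufficiently large $n_1,n_2$ and all $Q_1,Q_2$, with probability at least $1-\rho_{n_1}-n_1^{-2}-\gamma$,

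$$
2|\widehat q-q|\le 2\eta_{n_1}+2L\left(\delta_1+\sqrt{\frac{\log n_1}{n_1}}\right)+\frac{2}{(1-\delta_2)r_0}\left(\sqrt{\frac{\log(2/\gamma)}{2n_2}}+\frac1{n_2}+\delta_2(1-\alpha)\right).
$$

The required sample sizes do not depend on $Q_1$ or $Q_2$.

This is Theorem 4.1 of ZZH, with $1/n_2$ in place of their $2/n_2$. The proof is in Appendix A.2.

**Remark 4.1 (Adaptive outliers).** The good event in the proof depends only on the clean draws and on which indices are replaced. The bound therefore also holds if the replacement values are chosen after inspecting both samples.

**Remark 4.2 (Fixed confidence).** For any $\gamma_1\in(0,1)$, the same proof allows $\sqrt{\log(1/\gamma_1)/(2n_1)}$ in place of $\sqrt{\log n_1/n_1}$, with $\gamma_1$ in place of $n_1^{-2}$. This gives the rate of Section 1 in probability, without logarithmic factors.

### 4.2 The Joint Minimax Lower Bound

ZZH test the sharpness of the rate on the location model $X=0$, $Y=\theta+\varepsilon$, with $\theta$ in a bounded interval $\Theta$. Its oracle length is $2q_\star$, its information scale is $L_\star$, and its score density near the target quantile is of order $r_\star$.

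**Theorem 4.2 (Informal lower bound).** In a regular location model, for every $\Theta$-valued estimator and all large $n_2$, there are $\theta,Q_1,Q_2$ under which, with probability at least $1/32$,

$$
|2\widehat q-2q_\star|\gtrsim L_\star\bigl(n_1^{-1/2}+\delta_1\bigr)+\frac{n_2^{-1/2}+\delta_2}{r_\star},
$$

where each summand is truncated at a constant of the model.

Appendix A.3 contains the formal statement and its proof.

## 5 Conclusion and Future Work

The upper and lower bounds of ZZH both reduce to counting scores beyond a threshold. For the upper bound one counts only retained points, and for the lower bound one arranges that every outlier is counted. A natural next question is whether similar counts can handle cross-conformal methods, where each point serves for both training and calibration.

### AI use statement

This paper, including its proofs, was written by an AI model.

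## A Proofs

### A.1 Proof of Lemma 4.1

In the first case the count is an integer, so it is at least $k$. In the second case the number of scores below $t$ is at most $n_2-(n_2+1)\alpha=(n_2+1)(1-\alpha)-1<k$. ∎

### A.2 Proof of Theorem 4.1

We use the inequality of Hoeffding (1963): if $B\sim\operatorname{Bin}(n,p)$ and $x\ge0$, then each of the events $\{B\ge n(p+x)\}$ and $\{B\le n(p-x)\}$ has probability at most $e^{-2nx^2}$.

*Proof.* Put

$$
\Delta:=\eta_{n_1}+L\left(\delta_1+\sqrt{\frac{\log n_1}{n_1}}\right),\qquad s:=\sqrt{\frac{\log(2/\gamma)}{2n_2}}+\frac1{n_2}.
$$

Choose $t_-<q<t_+$ in $\mathcal I$ with

$$
(1-\delta_2)F(t_+)=1-\alpha+s,\qquad (1-\delta_2)\bigl(1-F(t_-)\bigr)=\alpha+s. \tag{1}
$$

This is possible for large $n_2$, because $F$ is continuous and strictly increasing on the open interval $\mathcal I$, and $q_\pm\in\mathcal I$ solve (1) when $s=0$. Since $F(q)=1-\alpha$, the density bound gives

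$$
t_+-q\le\frac{s+\delta_2(1-\alpha)}{(1-\delta_2)r_0},\qquad q-t_-\le\frac{s+\delta_2\alpha}{(1-\delta_2)r_0}. \tag{2}
$$

Let $K$ count the replaced training points. Let $N_+$ count the retained calibration points with oracle score at most $t_+$, and $N_-$ those with oracle score above $t_-$. By construction and (1),

$$
K\sim\operatorname{Bin}(n_1,\delta_1),\qquad N_+\sim\operatorname{Bin}(n_2,1-\alpha+s),\qquad N_-\sim\operatorname{Bin}(n_2,\alpha+s).
$$

By Hoeffding's inequality, the bounds

$$
\frac K{n_1}\le\delta_1+\sqrt{\frac{\log n_1}{n_1}},\qquad N_+\ge n_2(1-\alpha)+1,\qquad N_-\ge n_2\alpha+1
$$

fail with probability at most $n_1^{-2}$, $\gamma/2$ and $\gamma/2$, respectively. For large $n_1$, the bound $\|\mu(\cdot;\mathcal D_0)-\mu_0\|_\infty\le\eta_{n_1}$ fails with probability at most $\rho_{n_1}$.

Suppose that all four bounds hold. Stability gives $\|\widehat\mu-\mu_0\|_\infty\le\eta_{n_1}+LK/n_1\le\Delta$, so each fitted score is within $\Delta$ of its oracle score. Hence at least $N_+$ fitted scores are at most $t_++\Delta$, and at least $N_-$ are at least $t_--\Delta$. Lemma 4.1 gives

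$$
t_--\Delta\le\widehat q\le t_++\Delta .
$$

The theorem follows from (2) and $\alpha<1-\alpha$. ∎

### A.3 Formal Lower Bound and Proof

**Lower-bound model.** Here $\alpha\in(0,1)$ is arbitrary. Since $X=0$, we identify an observation with its response. Let $\varepsilon$ have a continuously differentiable density $g$. For $\theta\in\Theta:=[-h_0/2,h_0/2]$, the clean law $G_\theta$ is that of $\theta+\varepsilon$, and the oracle predictor is $\theta$. Let $f_h$ and $q_g(h)$ be the density and the $(1-\alpha)$-quantile of $|\varepsilon-h|$, and set $q_\star:=q_g(0)$. The following conditions are Assumption B.1 of ZZH.

**Assumption A.1 (Regular location model).** There are positive constants $L_\star,h_0,s_0,r_\star,\kappa$ and finite constants $C_{\mathrm{KL}},C_{\mathrm{TV}},C_f,z_-,z_+$ such that, for all $\theta,\theta'\in\Theta$ and $|h|\le h_0$:

- (i) $\operatorname{KL}(G_\theta,G_{\theta'})\le C_{\mathrm{KL}}(\theta-\theta')^2/L_\star^2$ and $\operatorname{TV}(G_\theta,G_{\theta'})\le C_{\mathrm{TV}}|\theta-\theta'|/L_\star$;
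- (ii) $r_\star\le f_h(t)\le C_fr_\star$ whenever $|t-q_g(h)|\le2s_0$;
- (iii) $|q_g(h)-q_\star|\ge\kappa|h|$;
- (iv) $|z_--h|\le q_g(h)-2s_0$ and $|z_+-h|\ge q_g(h)+2s_0$.

**Formal statement.** Define

$$
a:=\min\bigl\{L_\star(n_1^{-1/2}+\delta_1),\,h_0\bigr\},\qquad b:=\min\bigl\{(n_2^{-1/2}+\delta_2)/r_\star,\,s_0\bigr\}.
$$

**Theorem A.1 (Joint minimax lower bound).** Under Assumption A.1, there are $c>0$, depending only on $\alpha$ and the model constants, and $n_0$, depending only on $\alpha$, with the following property. Let $n_1\ge1$, $n_2\ge n_0$ and $\delta_1,\delta_2\in[0,1)$. Let the fitted predictor be any measurable, possibly randomized estimator $\widehat\theta(\mathcal D_1)\in\Theta$. Then there exist $\theta\in\Theta$ and $Q_1,Q_2$ such that

$$
\mathbb P_{\theta,Q_1,Q_2}\bigl\{|2\widehat q-2q_\star|\ge c(a+b)\bigr\}\ge\frac1{32}.
$$

Taking the infimum over estimators gives Theorem B.1 of ZZH with $c_0=1/32$. The proof uses three textbook facts:

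- KL divergence is jointly convex and additive over products.
- Pinsker's inequality holds: $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.
- If $B_n\sim\operatorname{Bin}(n,p_n)$ and $p_n\to p\in(0,1)$, then $(B_n-np_n)/\sqrt{np(1-p)}$ converges in law to the standard normal distribution, whose CDF we denote by $\Phi$.

*Proof.* Put $v:=\alpha(1-\alpha)$. Fix $c_1\in(0,1/2]$ with $c_1C_{\mathrm{TV}}\le1$ and $c_1^2C_{\mathrm{KL}}\le1/2$.

**Step 1: a training error with a fixed sign.** By the definition of $a$, we can choose $\theta_-\le0\le\theta_+$ with

$$
\theta_+-\theta_-=c_1a,\qquad |\theta_-|\le c_1L_\star\delta_1,\qquad \theta_+\le c_1L_\star n_1^{-1/2}.
$$

Both points lie in $\Theta$, since $c_1a\le h_0/2$. By (i), $\tau:=\operatorname{TV}(G_{\theta_-},G_0)\le\delta_1$. Hence there are probability measures $Q_\pm$ with

$$
(1-\delta_1)G_{\theta_-}+\delta_1Q_-=(1-\delta_1)G_0+\delta_1Q_+. \tag{3}
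$$

Indeed, if $\delta_1=0$, then $\theta_-=0$ and we take $Q_\pm=G_0$. Otherwise, let $\nu_+-\nu_-$ be the Jordan decomposition of $G_{\theta_-}-G_0$, whose two parts have mass $\tau$. Put $w:=(1-\delta_1)/\delta_1$, so that $w\tau\le1$, and take $Q_\pm:=w\nu_\pm+(1-w\tau)G_0$.

Let $M_\pm:=(1-\delta_1)G_{\theta_\pm}+\delta_1Q_\pm$. By (3), convexity and (i),

$$
\operatorname{KL}(M_-^{n_1},M_+^{n_1})\le n_1\operatorname{KL}(G_0,G_{\theta_+})\le c_1^2C_{\mathrm{KL}}\le\tfrac12 .
$$

The two training laws are therefore within $1/2$ in total variation, and this remains true after adjoining the estimator's independent random seed. For $E:=\{\widehat\theta\ge(\theta_-+\theta_+)/2\}$, the probability of $E$ under $M_-^{n_1}$ and that of $E^c$ under $M_+^{n_1}$ thus sum to at least $1/2$.

So for one of the two pairs $(\theta,Q_1)=(\theta_\pm,Q_\pm)$, which we now fix, the error $H:=\widehat\theta-\theta$ satisfies $|H|\ge c_1a/2$ with probability at least $1/4$. Since $|H|\le h_0$, condition (iii) gives a nonrandom sign $\sigma\in\{+1,-1\}$ with

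$$
\mathbb P\bigl\{\sigma\,(q_g(H)-q_\star)\ge\kappa c_1a/2\bigr\}\ge\tfrac18 . \tag{4}
$$

**Step 2: a calibration error with the same sign.** Let $(p,z):=(\alpha,z_+)$ if $\sigma=+1$, and $(p,z):=(1-\alpha,z_-)$ if $\sigma=-1$. Let $Q_2$ be the point mass at $\theta+z$. Put $u:=vb/C_f$. Then $u\le s_0$, because (ii) forces $C_f\ge1$.

Condition on $H=h$. The calibration scores are then i.i.d. Call a score $R$ *extreme* if $\sigma(R-q_g(h))\ge u$. A replaced point has score $|z-h|$, which is extreme by (iv). A retained point has score distributed as $|\varepsilon-h|$, which by (ii) is extreme with probability at least $p-C_fr_\star u$. Each score is therefore extreme with probability at least

$$
\begin{aligned}
\delta_2+(1-\delta_2)(p-C_fr_\star u)&\ge p+\delta_2(1-p)-v\bigl(n_2^{-1/2}+\delta_2\bigr)\\
&\ge p-vn_2^{-1/2},
\end{aligned}
$$

where the last step uses $v=p(1-p)\le1-p$. By the central limit theorem,

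$$
\mathbb P\bigl\{\operatorname{Bin}(n,\,p-vn^{-1/2})\ge(n+1)p\bigr\}\longrightarrow1-\Phi(\sqrt v)\ge1-\Phi(1/2)>\tfrac14 .
$$

Choose $n_0=n_0(\alpha)$ so that this probability is at least $1/4$ for all $n\ge n_0$ and both values of $p$. By Lemma 4.1, $\widehat q$ is extreme whenever at least $(n_2+1)p$ scores are. Thus, for $n_2\ge n_0$ and every $|h|\le h_0$,

$$
\mathbb P\bigl\{\sigma\,(\widehat q-q_g(h))\ge u\ \big|\ H=h\bigr\}\ge\tfrac14 . \tag{5}
$$

The events in (4) and (5) occur together with probability at least $1/32$. When they do, adding the two inequalities gives

$$
2|\widehat q-q_\star|\ge\kappa c_1a+\frac{2v}{C_f}\,b .
$$

This proves the theorem with $c:=\min\{\kappa c_1,\,2v/C_f\}$. ∎
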